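# Optimal Variable Scaling for the Truncated and Normalized Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A query with a publicly known range can be answered privately by restricting a Laplace distribution to that range and normalizing it. Normalization depends on the true response, so the scaling parameter must be increased, by a factor of up to two. Croft, Sack and Shi proposed reducing this cost by letting the scale vary with the true response. They stated an optimal choice for a half-line and left configurations with further constraints, including a bounded interval, as an open problem.

We solve this problem for the distance-based privacy guarantee that they use. On an unbounded range the scale cannot vary, so their half-line mechanism is not private, and we determine the correct optimum. On a bounded interval of any length, we construct a private scale function that is smallest at every true response simultaneously. It is everywhere below the best uniform scale $2\Delta F/\epsilon$, and at the centre of a long interval it approaches $1.077\,\Delta F/\epsilon$. For bounded ranges with any number of gaps, we show that a simultaneous optimum can fail to exist, and we give an approximation scheme and an explicit asymptotically optimal formula. The formula extends to standard differential privacy, where it improves on the optimally calibrated bounded Laplace mechanism.

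## 1 Introduction

Many statistics are known in advance to lie in a particular set: a variance is nonnegative, and a proportion lies between zero and one. The Laplace mechanism [1] ignores this information. For a query of sensitivity $\Delta F$ and a privacy parameter $\epsilon$, it adds noise of scale $\Delta F/\epsilon$ and may return an impossible value. Conditioning the output on the valid range prevents this, but it introduces a normalization factor that depends on the data and must be paid for with a larger scale.

The extra privacy loss arises mainly when the true response is near the boundary of the range, yet a uniform scale pays for it everywhere. Croft, Sack and Shi [2] therefore asked for the smallest scale at each true response. Their Theorem 1 addresses a half-line. For several constraints, at least one of them infinite, they used a uniform scale. They left even the approximation of optimal variable scales open, and expected the analysis to be unmanageable when there are many constraints [2, Section 4.3].

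We show that the answer depends on whether the range is bounded. On an unbounded range, distant outputs reveal any difference between two scales. On a bounded range the scale may change slowly, and these slow changes recover much of the cost of normalization.

### 1.1 Contributions

We call the distance-based guarantee of [2] *metric privacy*. It implies standard $\epsilon$-differential privacy. Our results are as follows.

- **Unbounded ranges (Theorem 1).** Every metric private scale function is constant. In particular, Theorem 1 of [2] does not hold. We determine the optimum for every unbounded configuration. For $n$ finite constraints, testing a scale takes $O(n)$ operations, compared with $O(n^2)$ in [2].

- **Bounded intervals (Theorem 2).** For every interval and every $\epsilon$, we determine the metric private scale function that is smallest at all true responses at once. On each half of the interval it consists of at most two level curves of elementary functions.

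- **Arbitrary bounded ranges (Theorems 3 and 4).** For a range of fixed shape and diameter $L\Delta F/\epsilon$, we construct a scale function that is never worse than the best uniform scale and is optimal at every point up to a factor $1+O(1/L)$. This holds under both guarantees. Without any assumption on $L$, we give an approximation scheme for metric privacy that handles any number of constraints.

As in [2], optimality is within the class of truncated and normalized Laplace distributions whose location parameter is the true response.

## 2 Literature Review

Liu [3] studied the statistical effects of bounding Laplace outputs. The normalized mechanism is an instance of the exponential mechanism [4], so the scale $2\Delta F/\epsilon$ always suffices. Holohan, Antonatos, Braghin and Mac Aonghusa [5] found the smallest uniform scale on an interval under standard $\epsilon$-differential privacy. Later work examined the bias caused by restriction [6] and developed a bounded Gaussian mechanism [7]. To our knowledge, the uniform scales of [2] and [5] are the best valid calibrations previously available for this mechanism.

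The closest work is [2], to which we refer by the numbering of its arXiv version. We take the problem and the optimality criterion from it. We also reuse one of its ideas: making the privacy inequality tight at a boundary output and switching between the two roots of the resulting equation. On an interval this gives one of our two curves. The other comes from the opposite boundary.

Data-dependent scales are familiar from smooth sensitivity [8], where Laplace noise gives only approximate privacy because of its tails. The obstruction in Section 3.4 is the same phenomenon. Privacy with respect to a metric was developed in [9]. We use its derivative form, and a convolution identity for Laplace distributions, both of which appear in [10].

## 3 Preliminaries for Variable Scaling

We measure responses in units of $\Delta F/\epsilon$, so the sensitivity becomes $\epsilon$. We work with the *rate* $\lambda$, the reciprocal of the scale. In the original units, a rate $\lambda$ corresponds to the scale $\sigma=\Delta F/(\epsilon\lambda)$. Table 1 lists the main variables.

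| Variable | Meaning |
|---|---|
| $S$ | The valid range |
| $q$, $X$ | The true response and the noisy response |
| $Z(q,\lambda)$ | The normalizing integral |
| $P_-$, $P_+$ | The probabilities that $X<q$ and that $X>q$ |
| $m$ | The expected distance between $X$ and $q$ |
| $\rho$ | $\frac12$ for metric privacy, and $\frac1\epsilon\log\frac{1+e^\epsilon}{2}\in(\frac12,1)$ for standard privacy |

*Table 1: Main variables.*

### 3.1 Ranges and Normalization Factors

The range $S$ is a finite union of disjoint closed intervals of positive length, called *components*. A bounded open interval between consecutive components is a *gap*. If $S$ is bounded, we translate it so that $\min S=0$ and $\max S=L$.

A *rate function* is any function $\lambda:S\to(0,\infty)$. On true response $q$, the mechanism draws $X\in S$ from the density
$$p_q(x)=\frac{e^{-\lambda(q)|x-q|}}{Z(q,\lambda(q))},\qquad Z(q,\lambda)=\int_S e^{-\lambda|x-q|}\,dx .$$
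We regard $P_\pm$ and $m$ as functions of $(q,\lambda)$. Differentiating under the integral gives
$$\partial_q\log Z=\lambda(P_+-P_-),\qquad \partial_\lambda\log Z=-m,\qquad \partial_\lambda^2\log Z=\operatorname{Var}|X-q|>0. \tag{1}$$

### 3.2 Privacy Guarantees

**Definition 1.** For $q,q'\in S$, let $\mathcal L(q,q')=\sup_{x\in S}|\log(p_q(x)/p_{q'}(x))|$. A rate function is **standard private** if $\mathcal L(q,q')\le\epsilon$ whenever $|q-q'|\le\epsilon$. It is **metric private** if $\mathcal L(q,q')\le|q-q'|$ for all $q,q'$.

Since the densities are continuous, these conditions are equivalent to the corresponding conditions on events. The first is the guarantee of [5] with $\delta=0$. The second is the guarantee of [2, Section 3.4], and it implies the first.

**Definition 2.** For a given guarantee, a private rate function $\lambda^*$ is **optimal** if $\lambda^*(q)\ge\lambda(q)$ for every private rate function $\lambda$ and every $q\in S$.

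Raising the rate multiplies the density of $|X-q|$ by a decreasing function, which makes $|X-q|$ stochastically smaller. An optimal rate function therefore minimizes the expectation of every nondecreasing function of the error, at every true response.

### 3.3 Worst Case Analysis of the Output

Let $q$ be an interior point of $S$ at which $\lambda$ is differentiable. For $x\ne q$, Formula (1) gives
$$s_q(x):=\frac{d}{dq}\log p_q(x)=\lambda\operatorname{sgn}(x-q)-\lambda'|x-q|-\lambda(P_+-P_-)+\lambda' m. \tag{2}$$
This is affine in $x$ on each side of $q$. For bounded $S$, its extreme values are therefore among
$$\begin{aligned}
s_q(0)&=-2\lambda P_++\lambda'(m-q), & s_q(q^-)&=-2\lambda P_++\lambda'm,\\
s_q(L)&=2\lambda P_-+\lambda'(m-L+q), & s_q(q^+)&=2\lambda P_-+\lambda'm .
\end{aligned} \tag{3}$$

**Lemma 1.** *Let $q<q'$ be points of $S$.*

*(a) If $S$ is unbounded and $\lambda(q)\neq\lambda(q')$, then $\mathcal L(q,q')=\infty$.*

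*(b) If $S$ is bounded, then $\mathcal L(q,q')$ is attained at some $x\in\{0,q,q',L\}$, and*
$$(\lambda(q)+\lambda(q'))(q'-q)\le2\mathcal L(q,q'),\qquad |\lambda(q)-\lambda(q')|\,(L-q'+q)\le4\mathcal L(q,q').$$

*(c) If $S$ is bounded, the metric guarantee holds for all pairs in a component if and only if $\lambda$ is Lipschitz there and the four values in (3) lie in $[-1,1]$ almost everywhere. In that case $\lambda\le1$ and $|\lambda'|\le4/L$ on the component.*

*Proof.* The function $\log(p_q(x)/p_{q'}(x))$ is piecewise affine in $x$. Its slope has absolute value $\lambda(q)+\lambda(q')$ between $q$ and $q'$, and $|\lambda(q)-\lambda(q')|$ elsewhere. This gives (a). It also gives (b), because the function changes by at most $2\mathcal L(q,q')$ across each of $[0,q]$, $[q,q']$ and $[q',L]$.

Under the metric guarantee, applying (b) to arbitrarily close points shows that $\lambda$ is $4/L$-Lipschitz and at most 1. Differentiating the guarantee then bounds (3). The converse follows by integrating (2). ∎

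The integration in the converse is equally valid when $\lambda$ is continuous, and continuously differentiable outside a finite set.

### 3.4 Motivating Example

On a half-line, Theorem 1 of [2] assigns a scale of about $1.586\,\Delta F/\epsilon$ to the boundary response and strictly smaller scales to all other responses. By Lemma 1(a), this mechanism has infinite privacy loss.

The difficulty is in [2, Section 3.5], where the worst output is placed on the constraint. The cases there are compared at equal distances from the true response, but outputs on the unconstrained side can be arbitrarily far away.

On a bounded range, Lemma 1 permits slopes of order $1/L$. Over a distance of order $L$, such slopes can change the rate by a constant factor. This is the gain that we now determine.

## 4 Constraint Configurations

We treat unbounded ranges, bounded intervals and arbitrary bounded ranges in turn. The longer proofs are outlined here and given in full in the appendix.

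### 4.1 Unbounded Ranges

For a constant rate, $s_q$ takes only the values $-2\lambda P_+$ and $2\lambda P_-$. This remains true for $q\notin S$ if $p_q$ is defined by the same formula.

**Lemma 2.** *For any range $S$, the constant rate $1/2$ is metric private. If every gap is longer than $\epsilon$, the constant rate $\frac1\epsilon\log\frac{1+e^\epsilon}{2}$ is standard private.*

*Proof.* The first claim follows from $|s_q|\le2\lambda$. For the second, points at distance at most $\epsilon$ lie in one component. Let $q$ be at distance $y\in[0,\infty]$ from its left end. Then $ZP_-\ge(1-e^{-\lambda y})/\lambda$ and $ZP_+\le1/\lambda$, so $P_+\le1/(2-e^{-\lambda y})$. The symmetric bound holds for $P_-$. These bounds decrease in $y$, so the loss is at most
$$\int_0^\epsilon\frac{2\lambda\,dy}{2-e^{-\lambda y}}=\log(2e^{\lambda\epsilon}-1),$$
which equals $\epsilon$ at the stated rate. ∎

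**Theorem 1.** *Let $S\ne\mathbb R$ be unbounded. An optimal metric private rate function exists and is constant.*

*(a) If $S$ has a least or a greatest element, the optimal rate is $1/2$.*

*(b) Otherwise, if $S$ has $n$ gaps, the optimal rate is the unique solution in $[1/2,1]$ of*
$$\Gamma(\lambda):=2\lambda\max_{q\in\partial S}\max(P_+,P_-)=1 .$$
*It can be found to accuracy $\eta$ with $O(n\log(1/\eta))$ arithmetic operations and evaluations of the exponential function.*

*On a half-line, the optimal standard private rate function is the constant $\frac1\epsilon\log\frac{1+e^\epsilon}{2}$.*

*Proof.* By Lemma 1(a), only constants need be considered. Metric privacy requires $2\lambda\max(P_+,P_-)\le1$ in the interior of $S$, and hence on $\partial S$. At a least or greatest element, one of $P_\pm$ equals 1. With Lemma 2, this proves (a).

For (b), put $R=ZP_+$. Then $R\le1/\lambda$ and $\partial_qR=\lambda R-\mathbf 1_S$, so $R$ is nonincreasing on components and increasing on gaps. The opposite holds for $ZP_-$. Thus $P_+$ is monotone on each component and each gap, and it tends to $1/2$ at $\pm\infty$. Consequently
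$$\Gamma(\lambda)=2\lambda\sup_{q\in\mathbb R}\max(P_+,P_-)=\lambda+\sup_{q\in\mathbb R}|\partial_q\log Z| . \tag{4}$$
Integrating $s_q$ shows that $\Gamma(\lambda)\le1$ is also sufficient for metric privacy.

Let $\mu<\lambda$. The centred Laplace law of rate $\mu$ is the convolution of the law of rate $\lambda$ with a probability measure. That measure has an atom of weight $\mu^2/\lambda^2$ at zero and is otherwise Laplace of rate $\mu$ (see [10], or multiply characteristic functions). Hence $Z(\cdot,\mu)$ is a positive mixture of translates of $Z(\cdot,\lambda)$, and the last supremum in (4) is nondecreasing in the rate. So $\Gamma$ is strictly increasing. It is continuous and lies between $\lambda$ and $2\lambda$, which gives the unique root.

The values of $R$ at all $2n$ boundary points follow from one right-to-left sweep of its differential equation, starting from $R=1/\lambda$. A second sweep gives $ZP_-$. Bisection then has the stated cost.

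Finally, on $[0,\infty)$, Lemma 1(a) forces a standard private rate to be constant. Since $p_0(0)/p_\epsilon(0)=2e^{\lambda\epsilon}-1$, the rate in Lemma 2 is the largest possible. ∎

The last rate is the limit of the calibration in [5] as the interval becomes infinitely long.

### 4.2 Bounded Intervals

Let $S=[0,L]$ and consider metric privacy. By reflection it suffices to study $0\le q\le L/2$. Put $D=L-2q$ and
$$Z=\frac{2-e^{-\lambda q}-e^{-\lambda(L-q)}}{\lambda},\qquad A(q,\lambda)=\log Z+\lambda q-q,\qquad B(q,\lambda)=A(q,\lambda)+\lambda D .$$
Along a rate function, $A=-\log p_q(0)-q$ and $B=-\log p_q(L)-q$. Writing partial derivatives as subscripts,
$$A_q=2\lambda P_+-1,\quad A_\lambda=q-m,\quad B_q=-2\lambda P_--1,\quad B_\lambda=L-q-m. \tag{5}$$

The density of $|X-q|$ is decreasing on $[0,L-q]$, so $m\le(L-q)/2$ and $B_\lambda\ge L/4$. The function $A$ is strictly convex in $\lambda$ by (1). It is strictly concave in $q$ because $Z$ is. For $q>0$, it tends to infinity with $\lambda$.

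Every metric private rate function satisfies, almost everywhere,
$$\frac{d}{dq}A(q,\lambda(q))\le0,\qquad \frac{d}{dq}B(q,\lambda(q))\le0. \tag{6}$$
Where $\lambda'\ge0$, the smallest value in (3) is $s_q(0)$ or $s_q(L)$, and the largest is $s_q(q^+)$. The only further requirement is then
$$2\lambda P_-+\lambda'm\le1. \tag{7}$$

The two conditions in (6) are compared through the Jacobian
$$J:=A_qB_\lambda-A_\lambda B_q=DA_q+2\lambda A_\lambda=DB_q+2\lambda B_\lambda=\frac{2L}{Z}-2-D. \tag{8}$$
To check the last equality, put $u=\lambda q$ and $v=\lambda(L-q)$. Then $\lambda ZP_+=1-e^{-v}$ and $\lambda^2Zm=\lambda Z-ue^{-u}-ve^{-v}$, which give $\lambda(DP_++q-m)=L/Z-1$.

We have $J_\lambda=2Lm/Z>0$, and $J$ increases from $-D$ to $\infty$ as $\lambda$ increases. We can therefore define two smooth curves, $\tau$ on $[0,L/2)$ and $\gamma$ on $[0,L/2]$, by
$$J(q,\tau(q))=0,\qquad B(q,\gamma(q))=B(0,\tau(0)). \tag{9}$$
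By (5), $\gamma'>0$. Since $J(L/2,\lambda)>0$ for all $\lambda>0$, we have $\tau(q)\to0$ as $q\to L/2$.

**Lemma 3.** *There is a $q_0\in(0,L/2)$ such that $A_\lambda(q,\tau(q))$ has the sign of $q-q_0$. Both partial derivatives of $A$ vanish at $(q_0,\tau(q_0))$, and $\tau(q_0)<1$.*

*Proof.* The quantity $A_\lambda=q-m$ is negative at $q=0$ and positive for $q>L/3$, so it has a zero on $\tau$. By (8), any such zero is a critical point of $A$. A function that is strictly concave in one variable and strictly convex in the other has at most one critical point. At this point $\lambda=1/(2P_+)<1$. ∎

**Lemma 4.** *There is a $q_1\in[0,L/2)$ such that $\gamma<\tau$ on $(0,q_1)$, $\gamma(q_1)=\tau(q_1)$, and $\gamma>\tau$ on $(q_1,L/2)$. The maximum of $A(q,\tau(q))$ over $[q_1,L/2)$ is attained at $\max(q_0,q_1)$. If $q_1>0$, then $L\tau(0)>8/3$.*

*Proof outline.* The function $\lambda J$ is strictly convex in $\lambda$ when $\lambda D$ is held fixed. This forces $D\tau$ to be unimodal, and (8) transfers the information to $A$ and $B$.

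**Lemma 5.** *For $0<q<L/2$, the function*
$$V(q,\lambda)=\frac{2m-q}{q(P_+-P_-)}$$
*is nonincreasing in each variable, and $\lambda qV\le8/3$.*

*Proof outline.* We express $V$ through the mean of a truncated exponential variable and a power series with nonnegative coefficients.

We can now define the optimal rate. Set
$$\bar q=\max(q_0,q_1),\qquad \bar\lambda=\tau(\bar q),\qquad c=A(\bar q,\bar\lambda).$$
Let $\alpha(\bar q)=\bar\lambda$. For $q>\bar q$, let $\alpha(q)$ be the largest root of $A(q,\cdot)=c$. If $q_1<q_0$, then for $q<\bar q$ let $\alpha(q)$ be the smallest root.

Let $q_*$ be the least $q\in[0,q_1]$ with $A(q,\gamma(q))\le c$. It exists by Lemma 4. Along $\gamma$, the derivative of $A$ is $J/B_\lambda$, which is negative on $(0,q_1)$. In particular, $q_*=\bar q$ when $q_1\ge q_0$. Define
$$\lambda^*(q)=\begin{cases}\gamma(q), & 0\le q<q_*,\\ \alpha(q), & q_*\le q\le L/2,\\ \lambda^*(L-q), & L/2<q\le L.\end{cases} \tag{10}$$
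The first piece may be empty. Every quantity in this definition can be computed by one-dimensional bisections.

**Lemma 6.** *On $[0,L/2]$, the function $\lambda^*$ is well defined, continuous, strictly increasing and greater than $1/2$. Outside a finite set, it is smooth and satisfies (6).*

*Proof outline.* Each piece makes one inequality in (6) an equality. The other is decided by the sign of $J$, which Lemma 4 supplies.

**Lemma 7.** *On $[0,L/2]$, we have $\lambda^*<1$, and (7) holds outside a finite set.*

*Proof outline.* On $\gamma$ we combine the two bounds involving $8/3$. On $\alpha$ we use the monotonicity of $V$ to reduce (7) to a condition at $(\bar q,\bar\lambda)$.

**Theorem 2.** *For every $L>0$, the rate function $\lambda^*$ in (10) is metric private on $[0,L]$, and every metric private rate function satisfies $\lambda\le\lambda^*$ everywhere. The corresponding scales lie strictly between $\Delta F/\epsilon$ and the best uniform scale, which is $2\Delta F/\epsilon$.*

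*Proof.* Lemmas 6 and 7 give privacy and $1/2<\lambda^*<1$. The best constant rate is $1/2$, by Lemma 2 and because $P_+=1$ at $q=0$.

By Lemma 3 and (8), $A_\lambda\ge0\ge A_q$ at $(\bar q,\bar\lambda)$, with equality in both if $\bar q=q_0$. Strict concavity and convexity give
$$A(q,\bar\lambda)<c<A(\bar q,\mu)\qquad\text{for }q>\bar q,\ \mu>\bar\lambda. \tag{11}$$
If $\bar q=q_0$, then (11) holds for all $q\ne\bar q$ and $\mu\ne\bar\lambda$.

Let $\lambda$ be metric private. It is Lipschitz by Lemma 1. Near $q=0$ we have $A_\lambda<0<B_\lambda$, so (6) gives, almost everywhere there,
$$J=B_\lambda(A_q+A_\lambda\lambda')-A_\lambda(B_q+B_\lambda\lambda')\le0 .$$
By continuity, $\lambda(0)\le\tau(0)$. Since $B$ is nonincreasing along $\lambda$ and $B_\lambda>0$, it follows that $\lambda\le\gamma$ on $[0,L/2]$. If $q_1\ge q_0$, this proves $\lambda\le\lambda^*$ on $[0,\bar q]$.

Suppose instead that $q_1<q_0$. For $q<\bar q$, Formulae (6) and (11) give
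$$A(q,\lambda(q))\ge A(\bar q,\lambda(\bar q))\ge c>A(q,\bar\lambda).$$
Thus $\lambda$ never equals $\bar\lambda$ on $[0,\bar q)$. It starts below $\bar\lambda$ because $A(0,\cdot)$ is decreasing, so it stays below. By convexity, $A(q,\cdot)<c$ on $(\alpha(q),\bar\lambda]$. Hence $\lambda(q)\le\alpha(q)$, and by continuity $\lambda\le\lambda^*$ on $[0,\bar q]$ in this case too.

Finally, suppose that $\lambda(q)>\alpha(q)$ for some $q\in(\bar q,L/2]$. Since $\lambda(\bar q)\le\bar\lambda<\alpha(q)$, there is a $q'\in[\bar q,q)$ with $\lambda(q')=\bar\lambda$. Then $A(q,\lambda(q))>c\ge A(q',\lambda(q'))$, contradicting (6). Applying the argument to the reflection of $\lambda$ covers the right half. ∎

### 4.3 Arbitrary Bounded Ranges

The existence of an optimum in Theorem 2 does not extend to all bounded ranges, or to standard privacy.

**Lemma 8.** *An optimal rate function can fail to exist for standard privacy on an interval, and for metric privacy on a union of two intervals.*

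*Proof.* For the first claim, take $S=[0,1]$ and $\epsilon=1$. Use rate $3/2$ at $0$ and a small rate $\delta$ elsewhere. The density $p_0$ lies in $[0.43,1.94]\subset(1/e,e)$, and all other densities tend uniformly to 1 as $\delta\to0$. This function and its reflection are therefore private for small $\delta$. A function dominating both has $\lambda(0)+\lambda(1)\ge3$, so it is not private by Lemma 1(b).

For the second claim, take $S=[0,\delta^2]\cup[1-\delta,1]$. Use rate $\frac34(1+q)$ on the left component and $\frac18$ on the right. As $\delta\to0$, bounded rates satisfy $Z(q,\lambda)=\delta e^{-\lambda(1-q)}(1+o(1))$ uniformly.

On the left component, $P_+\to1$ and $m\to1$, so (3) gives $|s_q|\le\frac34+o(1)$. On the right component, $|s_q|\le\frac14$. The loss between the ends of the gap tends to $\frac78$, while their distance tends to 1. The function is thus metric private for small $\delta$, as is the constant $\frac12$.

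Now $p_0(0)$ increases with $\lambda(0)$, and $p_1(0)$ decreases with $\lambda(1)$. Any function dominating both therefore has $\mathcal L(0,1)\ge\frac34+\frac12-o(1)>1$. ∎

These conflicts become negligible when the range is long compared with the noise. This is the usual situation for large databases: the mean of $N$ values in an interval has $L=N\epsilon$.

Fix $\epsilon$, one of the two guarantees, and a range $S_0$ with $\min S_0=0$ and $\max S_0=1$. Let $S=LS_0$. Through Theorem 3, $L$ is sufficiently large and implied constants depend only on $S_0$ and $\epsilon$.

For $a\in[0,1)$, put $t_a=\max\{a,\,1-\sqrt{(1+\rho)(1-a)/2}\}\in(0,1)$ and
$$\phi_a(t)=\begin{cases}\dfrac{(1+\rho)(1-a)}{1-t}-1, & a\le t\le t_a,\\[2mm] 1-\dfrac{t_a(1-\phi_a(t_a))}{t}, & t_a<t\le1.\end{cases}$$
On each component $[a,b]$ of $S_0$, define
$$\phi(t)=\min\{\phi_a(t),\ \phi_{1-b}(1-t)\}. \tag{12}$$

The function $\phi_a$ increases strictly from $\rho$ and stays below 1. We have $\phi_a<1-2t$ on $(a,t_a)$ and $\phi_a>1-2t$ on $(t_a,1)$. Hence, on both pieces,
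$$\phi_a'=\min\Big\{\frac{1+\phi_a}{1-t},\ \frac{1-\phi_a}{t}\Big\}.$$
It follows that $\phi=\rho$ at the ends of each component, that $\rho<\phi<1$ in its interior, and that outside a finite set
$$|\phi+t\phi'|\le1,\qquad|\phi-(1-t)\phi'|\le1. \tag{13}$$
In particular, $|\phi'|\le2$.

**Lemma 9.** *If a rate function satisfies the guarantee for all pairs in a component of $S$, then $\lambda(q)\le\phi(q/L)+O(1/L)$ throughout that component.*

*Proof outline.* The rate at an endpoint is at most $\rho+O(1/L)$. The outputs $0$ and $L$ then limit how quickly it can grow.

**Lemma 10.** *There is a private rate function $\hat\lambda$ that is everywhere at least the largest private constant and satisfies $\hat\lambda(q)=\phi(q/L)+O(1/L)$.*

*Proof outline.* We hold the rate constant near each endpoint, and let it follow $\phi$ as the influence of that endpoint decays. The function is given in Formula (19).

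**Theorem 3.** *Fix $S_0$, $\epsilon$ and either guarantee. There is a constant $C$ such that, for all sufficiently large $L$, the rate function $\hat\lambda=\phi(\cdot/L)+O(1/L)$ is private on $LS_0$ and dominates every private constant, and every private rate function $\lambda$ satisfies*
$$\lambda(q)\le(1+C/L)\,\hat\lambda(q)\qquad\text{for all }q\in LS_0 .$$
*For metric privacy and sufficiently large $L$, an exactly optimal rate function also exists, and it equals $\phi(q/L)+O(1/L)$.*

*Proof.* The first statement follows from Lemmas 9 and 10, since $\hat\lambda\ge1/2$.

For the second, consider all rate functions on one component that satisfy the metric guarantee within it. They are bounded by 1, are $4/L$-Lipschitz, and include the constant $1/2$. By Lemma 1(c), the family is closed under taking the maximum of two members, because almost everywhere the maximum shares its value and derivative with one of them. The pointwise supremum is therefore a uniform limit of members, and so is itself a member.

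Take this supremum on every component. By Lemma 9, it is $1/2+O(1/L)$ at each endpoint $u$, so $-\log p_u(x)=|x-u|/2+O(1)$ uniformly on $S$. For a gap $(u,v)$, this gives $\mathcal L(u,v)\le(v-u)/2+O(1)\le v-u$, since the gap has length of order $L$. The triangle inequality for $\mathcal L$ gives privacy for all pairs. The function is optimal by construction, and Lemmas 9 and 10 give its value. ∎

At the centre of an interval, (12) gives
$$\phi(1/2)=1-\big(2-\sqrt{2+2\rho}\,\big)^2 .$$
For metric privacy this is $4\sqrt3-6$, so the limiting scale is about $1.077\,\Delta F/\epsilon$ instead of $2\Delta F/\epsilon$. For standard privacy with $\epsilon=1$, the limiting scale is about $1.042\,\Delta F$, whereas the optimal uniform scale of [5] tends to about $1.613\,\Delta F$.

It remains to treat bounded ranges whose components or gaps are short. By Lemma 8, the best rate function may then depend on the objective. The next result supplies one family of candidates for all objectives that favour larger rates. Let $\ell$ be the least length of a component or gap, and put $\Lambda=\max\{2,L,1/\ell\}$.

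**Theorem 4.** *Let $S$ be bounded and $0<\eta<1$. With a number of arithmetic operations and exponential evaluations polynomial in $\Lambda$ and $1/\eta$, one can construct a layered directed graph with the following properties.*

*(a) Every path from the first layer to the last encodes a piecewise linear, metric private rate function.*

*(b) Every rate function satisfying $\mathcal L(q,q')\le(1-\eta)|q-q'|$ for all $q,q'$ is dominated everywhere by the function of some such path.*

*Proof outline.* The layers are grid points of $S$ and the vertices are candidate rates. By Lemma 1, each edge needs only four tests. The slack $\eta$ absorbs the rounding errors.

For example, a bottleneck path computation gives a private scale function whose largest scale is at most that of every scale function with budget $(1-\eta)\epsilon$. Costs that add over the cells of the grid are handled by shortest paths. The running time is polynomial in the magnitude of $\Lambda$, rather than in its bit length.

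### 4.4 Summary of Results

Table 2 collects the results. Scales are in units of $\Delta F/\epsilon$.

| Range | Guarantee | Scale | Status |
|---|---|---|---|
| Unbounded on one side | Metric | $2$ | Optimal |
| Unbounded on both sides | Metric | $1/\lambda$, where $\Gamma(\lambda)=1$ | Optimal |
| Half-line | Standard | $1/\rho$ | Optimal |
| Any bounded interval | Metric | $1/\lambda^*$, Formula (10) | Optimal at every point |
| Bounded, fixed shape, large $L$ | Either | $1/\hat\lambda$, Formula (19) | Within $1+O(1/L)$ at every point |
| Any bounded range | Metric | Theorem 4 | Matches any competitor with budget $(1-\eta)\epsilon$ |

*Table 2: Scales for each class of ranges.*

## 5 Conclusions

Varying the scale of a truncated and normalized Laplace mechanism between adjacent responses is possible only on a bounded range. There it can remove most of the cost of normalization away from the boundary. Under metric privacy, we have found the exact optimum for all unbounded ranges and all intervals, and an approximation scheme for the remaining configurations. Under standard privacy, our result for bounded ranges is asymptotic. On short ranges a simultaneous optimum need not exist, and describing the resulting trade-offs under that guarantee remains open.

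## Appendix

### Proof of Lemma 4

Use the coordinates $h=\lambda L/2$ and $w=\lambda D$. Put $k=(1-e^{-h}\cosh(w/2))^{-1}$ and $j=k-1>0$. Then $\lambda Z=2/k$, and (8) becomes
$$\lambda J=\Psi(h,w):=\frac4L(h^2k-h)-w .$$
Since $k_h=-kj$ and $k_{hh}=kj(2j+1)$,
$$\Psi_h=\frac4L\big(hk(2-hj)-1\big),\qquad \Psi_{hh}=\frac{4k}{L}\big(2(1-hj)^2+h^2j\big)>0. \tag{14}$$

Now restrict to the curve $\lambda=\tau(q)$, and let primes denote derivatives along it. In the new coordinates, the operator $D\partial_q+2\lambda\partial_\lambda$ equals $2h\partial_h$. Using $\tau'=-J_q/J_\lambda$ and $J=0$, we get
$$w'=D\tau'-2\tau=-\frac{DJ_q+2\lambda J_\lambda}{J_\lambda}=-\frac{L\Psi_h}{J_\lambda}.$$

At a zero of $\Psi_h$ we have $w'=0$. There $\tau'=2\tau/D>0$, and so $(\Psi_h)'=\Psi_{hh}h'>0$. Thus $w'$ has at most one zero, and it can change sign only from positive to negative. Also $w>0$, and $w\to0$ as $q\to L/2$. Hence there is a $\hat q\in[0,L/2)$ with $w'>0$ on $[0,\hat q)$ and $w'<0$ on $(\hat q,L/2)$.

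By (8),
$$\frac{d}{dq}A(q,\tau(q))=\frac{A_\lambda w'}{D},\qquad \frac{d}{dq}B(q,\tau(q))=\frac{B_\lambda w'}{D}. \tag{15}$$
The difference $\tau-\gamma$ has the sign of $B(q,\tau(q))-B(0,\tau(0))$, and it is negative near $L/2$. The second identity in (15) therefore gives the required point $q_1\ge\hat q$, with $q_1=0$ if $\hat q=0$. On $(q_1,L/2)$ we have $w'<0$, so the first identity and Lemma 3 locate the maximum of $A(q,\tau(q))$.

If $q_1>0$, then $\hat q>0$, so $\Psi_h<0$ at $q=0$. At that point $w=2h$ and $j=\coth h$. Put $z=h\coth h-1$, so that $0\le z\le h^2/3$. By (14),
$$\frac L4\Psi_h=(h+1+z)(1-z)-1=h(1-z)-z^2\ge h\Big(1-\frac{h^2}{3}-\frac{h^3}{9}\Big).$$
The last expression is positive for $0<h\le4/3$. Hence $L\tau(0)=2h>8/3$. ∎

### Proof of Lemma 5

The density of $Y=|X-q|$ is $2e^{-\lambda y}/Z$ on $(0,q)$ and $e^{-\lambda y}/Z$ on $(q,L-q)$. Also $P_+-P_-=\Pr(Y>q)$, so
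$$V=\frac{\mathbb E[2Y/q-1]}{\Pr(Y>q)}.$$
Put $u=\lambda q$ and $r=D/q$. Substituting $y=q(1-t)$ on the first interval and $y=q(1+t)$ on the second gives
$$V=1+2\,\frac{\int_0^rte^{-ut}\,dt}{\int_0^re^{-ut}\,dt}-\frac{2I(u)}{\int_0^re^{-ut}\,dt},$$
where
$$I(u)=\int_0^1(2t-1)e^{ut}\,dt=\sum_{i\ge1}\frac{i\,u^i}{(i+2)!}.$$

The first quotient is the mean of an exponential variable of rate $u$ conditioned on $[0,r]$. It decreases in $u$ and increases in $r$. The second quotient increases in $u$ and decreases in $r$. Raising $q$ or $\lambda$ raises $u$ and does not raise $r$, which proves the monotonicity.

Letting $r\to\infty$ and using $I(u)\ge u/6$, we obtain $uV\le u+2-u^3/3\le8/3$. ∎

### Proof of Lemma 6

We use (11), which depends only on Lemma 3 and the concavity and convexity of $A$.

*The curve $\alpha$.* For $q>\bar q$, we have $A(q,\bar\lambda)<c$ and $A(q,\lambda)\to\infty$ as $\lambda\to\infty$. So $\alpha(q)$ exists and exceeds $\bar\lambda$.

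Suppose that $q_1<q_0$ and $q<\bar q$. Extending $A$ continuously to rate zero gives
$$A(q,0)=\log L-q>A(\bar q,0)>c>A(q,\bar\lambda).$$
So $\alpha(q)$ exists and lies in $(0,\bar\lambda)$.

In both cases,
$$A(q,\bar\lambda)<A(q,\alpha(q))<A(\bar q,\alpha(q)).$$
By convexity and concavity, $A_\lambda$ and $-A_q$ at $(q,\alpha(q))$ both have the sign of $q-\bar q$. Thus $\alpha$ is smooth away from $\bar q$, with $\alpha'=-A_q/A_\lambda>0$. Its one-sided limits at $\bar q$ solve $A(\bar q,\cdot)=c$, so they equal $\bar\lambda$ by (11).

*The junction.* If $q_1\ge q_0$, the two pieces meet at $(\bar q,\bar\lambda)$. If $q_1<q_0$ and $q_*>0$, then $A(q_*,\gamma(q_*))=c$ and
$$A_\lambda(q_*,\gamma(q_*))\le A_\lambda(q_*,\tau(q_*))<0 .$$
So $\gamma(q_*)$ is the smallest root, which is $\alpha(q_*)$.

*The inequalities (6).* Along $\gamma$, the function $B$ is constant, and the derivative of $A$ is $J/B_\lambda\le0$ on $[0,q_1]$. Along $\alpha$, the function $A$ is constant, and the derivative of $B$ is $-J/A_\lambda$. It therefore suffices to show that $\alpha\ge\tau$ on $(\bar q,L/2)$ and $\alpha\le\tau$ on $[q_*,\bar q)$.

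For $q\ge q_1$, Lemma 4 gives $A(q,\tau(q))\le c$. Both comparisons follow, because $\alpha(q)$ is the largest rate with $A\le c$ when $q>\bar q$, and the smallest when $q<\bar q$. For $q_*\le q<q_1$, we have $A(q,\gamma(q))\le c$, so $\alpha(q)\le\gamma(q)\le\tau(q)$.

*The value at zero.* At $q=0$ we have $A_q=2\lambda-1$. If $q_*=0$, this is positive at $\alpha(0)$, as shown above. If $q_*>0$, then $\lambda^*(0)=\tau(0)$, where (8) gives $LA_q=2\lambda m>0$. In either case $\lambda^*(0)>1/2$. ∎

### Proof of Lemma 7

*The piece $\gamma$.* Let $0<q\le q_*$, so that $q_1>0$. On $[0,q_*]$, the quantity $\gamma D=B-A$ is nondecreasing. Hence $\gamma'D\ge2\gamma$, and $\gamma D\ge L\tau(0)>8/3$ by Lemma 4. Lemma 5 now gives $qV\le D$, that is, $2m-q\le D(P_+-P_-)$. Therefore
$$L-q-2m=D-(2m-q)\ge2DP_- .$$
Since $B$ is constant along $\gamma$, we have $\gamma'(L-q-m)-2\gamma P_-=1$. It follows that
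$$1-2\gamma P_--\gamma'm=\gamma'(L-q-2m)-4\gamma P_-\ge2P_-(\gamma'D-2\gamma)\ge0,$$
which is (7).

*The piece $\alpha$.* For any slope $\lambda'$ with $A_q+A_\lambda\lambda'=0$, Formula (5) gives
$$2\lambda P_-+\lambda'm-1=q\lambda'-2(1-\lambda), \tag{16}$$
$$A_\lambda\,(2\lambda P_-+\lambda'm-1)=q(P_+-P_-)\big((1-\lambda)V-\lambda\big). \tag{17}$$
For $\lambda<1$, the right side of (17) has the sign of $H:=V-\lambda/(1-\lambda)$. By Lemma 5, $H$ is nonincreasing in both variables.

If $\bar q=q_0$, then Lemma 3 and (17) give $\bar\lambda<1$ and $H(\bar q,\bar\lambda)=0$. If $\bar q=q_1>q_0$, consider the slope $\lambda'=\gamma'(q_1)>0$. It satisfies $A_q+A_\lambda\lambda'=0$ because $J=0$, and it satisfies (7) by the first part. Then (16) gives $\bar\lambda<1$, and (17) with $A_\lambda>0$ gives $H(\bar q,\bar\lambda)\le0$.

A part of $\alpha$ to the left of $\bar q$ occurs only when $\bar q=q_0$. On it we have $H\ge0$ and $A_\lambda<0$, so (17) gives (7).

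To the right of $\bar q$, as long as $\alpha<1$, we have $H\le0$ and $A_\lambda>0$. So (7) holds there too. By (16), $q^2(1-\alpha(q))$ is then nondecreasing. It is positive at $\bar q$, so $\alpha$ cannot reach 1 on $[\bar q,L/2]$. ∎

### Proof of Lemma 9

Let the component be $[aL,bL]$. Under either guarantee, points in it at distance at most $\epsilon$ have loss at most $\epsilon$. Every point has a partner at distance exactly $\epsilon$, so Lemma 1(b) gives $\lambda\le2$. For such rates, $Z\ge\int_0^1e^{-2y}\,dy$. For rates in $[1/4,2]$, we also have $Z\le8$ and $m=O(1)$.

*The endpoint.* We show that $\mu:=\lambda(aL)$ is at most $\rho+O(1/L)$. We may assume that $\mu>\rho$. All other components, and the far end of this one, are at distance of order $L$, so their effect on the integrals below is exponentially small.

Under metric privacy, (3) gives $2\lambda P_+\le1+\lambda'm\le1+O(1/L)$ almost everywhere near $aL$. By continuity this holds at $aL$, where $P_+=1-O(1/L)$. The bound follows.

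Under standard privacy, Lemma 1(b) gives $\lambda(aL+\epsilon)=\mu+O(1/L)$. Hence
$$\epsilon\ge\log\frac{p_{aL}(aL)}{p_{aL+\epsilon}(aL)}=\log(2e^{\mu\epsilon}-1)+O(1/L).$$
The main term equals $\epsilon$ at $\mu=\rho$ and has derivative at least $\epsilon$ in $\mu$. The bound follows again.

*Propagation.* Let $q,q'$ lie in the component, and let $x\in\{0,L\}$. Suppose that $|x-q'|$ is at least a fixed positive multiple of $L$, and that $\lambda(q')\le\nu$ for some $\nu\in[1/2,2]$. The function $\lambda\mapsto\lambda|x-q'|+\log Z(q',\lambda)$ is convex on $[0,\nu]$, so
$$-\log p_{q'}(x)\le\max\{\log L,\ \nu|x-q'|+\log8\}=\nu|x-q'|+O(1).$$
Chaining steps of length at most $\epsilon$ gives $\mathcal L(q,q')\le|q-q'|+\epsilon$. With the lower bound on $Z$, we obtain
$$\lambda(q)|x-q|\le\nu|x-q'|+|q-q'|+O(1). \tag{18}$$

Take $x=L$ and $q'=aL$ in (18). For $a\le t\le\min(t_a,b)$,
$$(1-t)\lambda(tL)\le\rho(1-a)+t-a+O(1/L)=(1-t)\phi_a(t)+O(1/L).$$
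If $t_a<b$, next take $x=0$ and $q'=t_aL$. For $t_a\le t\le b$,
$$t\lambda(tL)\le t_a\phi_a(t_a)+t-t_a+O(1/L)=t\phi_a(t)+O(1/L).$$
Since $0<t_a<1$, these give $\lambda(tL)\le\phi_a(t)+O(1/L)$ on $[a,b]$. Reflection gives the other bound in (12). ∎

### Proof of Lemma 10

For large $L$, every gap is longer than $\epsilon$. The guarantee is preserved under limits of rates, so by Lemmas 2 and 9 there is a largest private constant $\lambda_u$, and $\rho\le\lambda_u\le\rho+O(1/L)$.

*Construction.* Put $\kappa=1-\max\phi>0$, $y_1=2\log(2/\kappa)$ and $y_0=y_1+\epsilon$. Let $y(q)$ be the distance from $q$ to the nearer end of its component, and define
$$\omega(q)=\max\{0,\ 1-e^{-(y(q)-y_0)/2}\}.$$
On the component $[aL,bL]$, set
$$\chi(q)=a+(b-a)\frac{\int_{aL}^q\omega}{\int_{aL}^{bL}\omega},\qquad \hat\lambda(q)=\lambda_u+\theta\big(\phi(\chi(q))-\rho\big),\qquad\theta=1-\frac KL. \tag{19}$$
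The constant $K$ is chosen below, and we take $L\ge K$. Until it is chosen, implied constants do not depend on it.

The integral of $1-\omega$ over a component is $O(1)$. Thus $\chi'=\omega(1+O(1/L))/L$ and $\chi=q/L+O(1/L)$. We also have $1/2\le\lambda_u\le\hat\lambda\le1$ for large $L$, and $\hat\lambda=\lambda_u$ wherever $y\le y_0$.

*The bound $|s_q|\le1$ where $y\ge y_1$.* We estimate the terms of (2). The last term is $\hat\lambda'm=O(1/L)$.

Both $\hat\lambda ZP_+$ and $\hat\lambda ZP_-$ lie in $[1-e^{-\hat\lambda y},1]$. For $y\ge y_1$, the third term therefore satisfies
$$\hat\lambda|P_+-P_-|\le e^{-y/2}\le\frac\kappa2(1-\omega). \tag{20}$$

The sum of the first two terms has absolute value at most the largest of
$$\hat\lambda,\qquad|\hat\lambda+q\hat\lambda'|,\qquad|\hat\lambda-(L-q)\hat\lambda'| .$$
Evaluate $\phi$ and $\phi'$ at $t=\chi(q)$. Up to $O(1/L)$, each of these three quantities has the form
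$$|(1-\theta)\rho+\theta(1-\omega)\phi+\theta\omega\xi|,\qquad \xi\in\{\phi,\ \phi+t\phi',\ \phi-(1-t)\phi'\}.$$
By (13), $|\xi|\le1$. Also $\rho\le\phi\le1-\kappa$. Each quantity is therefore at most
$$1-\kappa(1-\theta\omega)+O(1/L)\le1-\frac\kappa2(1-\omega)-\frac{\kappa K}{2L}+O(1/L).$$
Adding (20) and the last term gives $|s_q|\le1-\kappa K/(2L)+O(1/L)$ almost everywhere on $\{y\ge y_1\}$. Fix $K$ large enough that this is at most 1.

*Privacy.* A segment of length at most $\epsilon$ in a component lies entirely in $\{y\ge y_1\}$ or entirely in $\{y\le y_0\}$. In the first case, integrating $s_q$ bounds the loss between its ends by its length. In the second case, both ends have the private constant rate $\lambda_u$. This proves the claim for the standard guarantee.

For the metric guarantee, divide the interval between any two responses into such segments and gaps. Both ends of every gap have rate $\lambda_u$, so the triangle inequality completes the argument.

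Finally, $\phi$ is Lipschitz on each component, so (19) gives $\hat\lambda(q)=\phi(q/L)+O(1/L)$. ∎

### Proof of Theorem 4

Write the four expressions in (3) as $g_i(q,\mu,k)$, where $\mu$ is the rate and $k$ is its slope. Each is affine in $k$. Restrict $q$ to one component, and let $0<\mu\le2$ and $|k|\le5/L$. All implied constants in this proof are absolute.

On this domain $1/Z=O(\Lambda)$. Differentiating under the integral gives
$$\partial_qP_+=2\mu P_+P_--1/Z,\qquad|\partial_\mu P_+|\le L,\qquad|\partial_qm|=O(1+L),\qquad|\partial_\mu m|\le L^2 .$$
Since $L$ and $1/L$ are both at most $\Lambda$, each $g_i$ is $O(\Lambda)$-Lipschitz in each variable.

*The graph.* Let $\delta=c_0\eta/\Lambda^2$ for a sufficiently small absolute constant $c_0$. Divide each component into cells of length between $\delta/2$ and $\delta$. Create one layer for each cell endpoint, in increasing order. The vertices of a layer are the multiples of $\delta^2$ in $(0,2]$. Edges join consecutive layers according to two rules.

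- Across a cell with left end $u$, join rates $\mu$ and $\mu'$ if the interpolating slope $k$ satisfies $|k|\le5/L$ and $|g_i(u,\mu,k)|\le1-\eta/2$ for all four $i$.
- Across a gap $(u,v)$, join two rates if they give $\mathcal L(u,v)\le v-u$. By Lemma 1(b), this is a test at four outputs.

There are $O(L\delta^{-5})$ candidate edges. Each test is linear in the number of components, which is at most $\Lambda^2$. The construction therefore has polynomial cost. A path encodes a rate function by linear interpolation on each cell.

*Proof of (a).* Within a cell, $q$ changes by at most $\delta$ and the rate by at most $5\delta/L$. Each $g_i$ thus changes by $O(\Lambda^2\delta)$, which is at most $\eta/2$. Lemma 1(c) gives the guarantee within components. The gap tests and the triangle inequality give it for all pairs.

*Proof of (b).* Let $\lambda$ satisfy the stronger guarantee. As in Lemma 1, $\lambda\le1$, it is $4/L$-Lipschitz on components, and $|g_i(q,\lambda(q),\lambda'(q))|\le1-\eta$ almost everywhere.

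At each grid point, round $\lambda+4\delta/L$ up to a multiple of $\delta^2$, and let $\tilde\lambda$ be the interpolant. Both end values on a cell are at least the maximum of $\lambda$ on that cell, so $\tilde\lambda\ge\lambda$. Also $\tilde\lambda\le2$.

On a cell with left end $u$, the slope $k$ of $\tilde\lambda$ differs from the average of $\lambda'$ by at most $2\delta\le1/L$. In particular, $|k|\le5/L$. For almost every $q$ in the cell, the Lipschitz bounds give
$$|g_i(u,\tilde\lambda(u),\lambda'(q))|\le1-\eta+O(\Lambda^2\delta).$$
Average over the cell, using that $g_i$ is affine in the slope, and then replace the average slope by $k$. This gives
$$|g_i(u,\tilde\lambda(u),k)|\le1-\eta+O(\Lambda^2\delta)\le1-\eta/2,$$
so the edge is present.

At the ends of a gap $(u,v)$, rounding changes each rate by at most $4\delta/L+\delta^2$. The derivative of $\log p_q(x)$ with respect to the rate is $m-|x-q|$, which has absolute value at most $L$. The loss therefore grows by $O(\delta)$, which is at most $\eta\ell\le\eta(v-u)$. This edge is present too, so $\tilde\lambda$ is encoded by a path from the first layer to the last. ∎
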